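# Semi-Deterministic Wiretap Channels: A Short Proof of the Second-Order Secrecy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Schaefer, and Poor determined the second-order secrecy rate of finite-alphabet semi-deterministic wiretap channels with a unique optimal input distribution and positive dispersion. Their theorem covers every error probability $\epsilon\ge0$ and total variation leakage $\delta>0$ with $\epsilon+\delta<1$. We give a short, self-contained proof under the same assumptions. Achievability follows from one random binning and Markov's inequality. The converse follows from one test, evaluated with a fixed number of small perturbations of the optimal auxiliary channel. The proof also shows that the expansion holds for distinguishing security, and it places the third-order term between $-\frac52\log n$ and $\frac12\log n$, up to additive constants.

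## I. Introduction

Wyner [1] and Csiszár and Körner [2] found the largest rate at which a message can be sent reliably over a noisy channel and kept from an eavesdropper, in the limit of long codewords. At a finite blocklength $n$, the best rate $R^*(n,\epsilon,\delta)$ also depends on the permitted error probability $\epsilon$ and leakage $\delta$.

Yang, Schaefer, and Poor [3, Th. 17] determined this dependence to second order for *semi-deterministic* channels, where the legitimate output $Y$ is a function of the input $X$ and the eavesdropper sees a noisy output $Z$. Suppose that the alphabets are finite, that a unique input distribution attains $C_{\rm S}=\max_{P_X}H(Y|Z)$, and that the dispersion $V_{\rm S}$ is positive. Then, for $\epsilon\ge0$, $\delta>0$, and $\epsilon+\delta<1$,

$$
R^*(n,\epsilon,\delta)=C_{\rm S}+\sqrt{\frac{V_{\rm S}}{n}}\,\Phi^{-1}\!\Big(\frac{\delta}{1-\epsilon}\Big)+O\Big(\frac{\log n}{n}\Big),\tag{1}
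$$

where $\Phi$ is the standard normal distribution function. The expansion holds whether error and leakage are averaged or maximized over the messages. This paper gives a simpler proof of (1).

*Prior work:* The proof in [3] first obtains the case $\epsilon=0$ by adapting two bounds for general channels. The lower bound combines constant-composition codes, soft covering, Hoeffding's comparison of sampling with and without replacement, and McDiarmid's inequality. The upper bound combines a hypothesis-testing converse, a mixture over all input types, and the local analysis behind [4, Th. 48]. Two code conversions then give general $\epsilon$. One of them needs a further converse bound and another privacy amplification lemma. The conference version [5] derives achievability from a strong soft-covering lemma instead.

We know of no other proof of (1). Later work has clarified and sharpened privacy amplification for a given source [6]–[8], and wiretap achievability under a joint error criterion [9]. These results do not give the tradeoff in (1) or its converse over all channel inputs.

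*Contributions:* The proof rests on three observations.

1. **Messages can be compared in pairs.** A good bin of a random binning gives the eavesdropper a distribution that nearly dominates one fixed measure of mass about $1-\delta$. Any two good bins are then within about $\delta$ of each other. This property survives the removal of all other bins, so no exponential concentration inequality is needed (Lemma 2).
2. **The factor $1-\epsilon$ comes from conditional independence.** Whether decoding succeeds is settled once the message and the input are fixed. A single test therefore handles every $\epsilon$, and the converse needs no code conversion (Theorem 4).
3. **A perturbation of size $n^{-1/2}$ handles all inputs at once.** It lowers the mean of the information density by enough to pay for any change in the variance. This replaces type counting, the quadratic decay of mutual information, and the separate treatment of types near and far from the optimum (Lemma 6).

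Beyond elementary inequalities, the proof of (1) uses only the Berry–Esseen theorem and the minimax theorem. Earlier ideas are credited where they appear. The same lemmas recover the second-order bounds of [3, Th. 13] for general discrete channels, under the hypotheses given in Theorem 7. That theorem is not needed for (1).

*Notation:* Alphabets are finite and logarithms are natural. We write $\operatorname{sd}$ for standard deviation. The total variation distance is

$$
d(P,P')=\tfrac12\|P-P'\|_1=1-\sum_z\min\{P(z),P'(z)\}=\max_{0\le T\le1}\big(\mathbb E_PT-\mathbb E_{P'}T\big),
$$

and the maximum is attained by an indicator function. The conditional information variance is

$$
V(P_X,P_{Y|X})=\mathbb E\Big[\operatorname{Var}\Big(\log\frac{P_{Y|X}(Y|X)}{P_Y(Y)}\,\Big|\,X\Big)\Big].
$$

Implied constants do not depend on $n$ or on the code. Statement numbers in [3] refer to its June 2017 arXiv version, which writes $-Q^{-1}$ for $\Phi^{-1}$.

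## II. Definitions and Preliminaries

A wiretap channel is a kernel $P_{YZ|X}$ from $\mathcal X$ to $\mathcal Y\times\mathcal Z$. Its memoryless extension to $n$ uses is a discrete memoryless wiretap channel (DM-WTC). The channel is semi-deterministic if $Y=f(X)$ for a function $f$, which we take to be onto $\mathcal Y$.

### A. Secrecy Metrics

Let $W\in\{1,\dots,M\}$ be the message and let $P_{\rm unif}$ be the uniform distribution on this set. The average and maximum leakages of [3], and the distinguishing leakage of [10], are

$$
\begin{aligned}
S_{\rm avg}&=d(P_{WZ},P_{\rm unif}P_Z),\\
S_{\max}&=\max_m d\Big(P_{Z|W=m},\frac1M\sum_{m'}P_{Z|W=m'}\Big),\\
S_{\rm ds}&=\max_{m,m'}d(P_{Z|W=m},P_{Z|W=m'}).
\end{aligned}
$$

Convexity gives $S_{\max}\le S_{\rm ds}$. If $W$ is uniform, then $S_{\rm avg}\le S_{\max}$.

### B. Secrecy Codes

A code consists of a randomized encoder $P_{X|W}$ and a decoder $g:\mathcal Y\to\{1,\dots,M\}$. It is an $(M,\epsilon,\delta)_{\rm avg}$ code if $\mathbb P[g(Y)\ne W]\le\epsilon$ and $S_{\rm avg}\le\delta$ for some message distribution, which need not be uniform. For $i\in\{\max,{\rm ds}\}$, it is an $(M,\epsilon,\delta)_i$ code if every message has error probability at most $\epsilon$ and $S_i\le\delta$.

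Let $R_i^*(n,\epsilon,\delta)$ be the supremum of $\frac1n\log M$ over $(M,\epsilon,\delta)_i$ codes for $n$ channel uses. Then

$$
R^*_{\rm ds}\le R^*_{\max}\le R^*_{\rm avg}.\tag{2}
$$

We will bound the smallest of these rates from below and the largest from above.

### C. Normal Approximation

The following standard estimate needs no lower bound on the variance.

**Lemma 1.** *Fix $b>0$ and a compact interval $J\subset(0,1)$. There is a constant $K$ with the following property. Let $S$ be a finite sum of independent random variables with values in $[-b,b]$, let $a\in J$, and put $q=\mathbb ES+\operatorname{sd}(S)\,\Phi^{-1}(a)$. Then*

$$
\mathbb P[S\le q-K]\le a\le\mathbb P[S\le q+K].
$$

*Proof:* Put $\sigma=\operatorname{sd}(S)$. For $\sigma>0$, the Berry–Esseen theorem [11, Sec. XVI.5] bounds $|\mathbb P[S\le\mathbb ES+\sigma t]-\Phi(t)|$ by $6\sigma^{-3}$ times the sum of the third absolute central moments of the summands. This is at most $12b/\sigma$.

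Choose $\sigma_0$ so that the $12b/\sigma_0$-neighborhood of $J$ lies in a compact subinterval of $(0,1)$. On that subinterval $\Phi^{-1}$ is Lipschitz. If $\sigma\ge\sigma_0$, take $t=\Phi^{-1}(a\pm12b/\sigma)$, so that $\sigma|t-\Phi^{-1}(a)|$ is bounded. If $\sigma<\sigma_0$, then $|q-\mathbb ES|$ is bounded, and Chebyshev's inequality gives the claim for large $K$. ∎

## III. Bounds on the Secrecy Rate

### A. Privacy Amplification

**Lemma 2.** *Let $(U,Z)\sim P_{UZ}$ and $\gamma,\tau>0$. Put $\alpha=\mathbb P[P_{U|Z}(U|Z)>1/\gamma]$ and suppose that $\alpha+4\tau<1$. Then there are $M\ge\tau^5\gamma/2$ disjoint sets $B_1,\dots,B_M\subset\mathcal U$ of positive probability such that*

$$
d(P_{Z|U\in B_m},P_{Z|U\in B_{m'}})\le\alpha+4\tau\qquad\text{for all }m,m'.
$$

*Proof:* If $\tau^4\gamma<1$, the single set $\mathcal U$ suffices. Otherwise put $N=\lfloor\tau^4\gamma\rfloor\ge\tau^4\gamma/2$, and place each $u$ independently and uniformly in one of $N$ bins. For a bin $B$, define

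$$
r(u,z)=P_{UZ}(u,z)\,\mathbf 1\{P_{UZ}(u,z)\le P_Z(z)/\gamma\},
$$

$$
R(z)=\sum_ur(u,z),\qquad R_B(z)=N\sum_{u\in B}r(u,z).
$$

The measure $R$ has mass $1-\alpha$. The random variable $R_B(z)$ has mean $R(z)$ and variance at most

$$
N\sum_ur(u,z)^2\le NP_Z(z)^2/\gamma\le\tau^4P_Z(z)^2 .
$$

Hence $\mathbb E\|R_B-R\|_1\le\tau^2$. Also $\mathbb E[NP_U(B)]=1$. Call $B$ *good* if

$$
\|R_B-R\|_1\le\tau\qquad\text{and}\qquad NP_U(B)\le\frac1{1-2\tau}.
$$

By Markov's inequality, these conditions fail with probabilities at most $\tau$ and $1-2\tau$, respectively. Each bin is thus good with probability at least $\tau$, so some binning has at least $\tau N$ good bins. Keep those bins.

For a good bin, the first condition gives $R_B\ne0$, so $P_U(B)>0$. The second gives $P_{Z|U\in B}\ge(1-2\tau)R_B$ pointwise. For two good bins, the inequality $\min\{R_B,R_{B'}\}\ge R-|R_B-R|-|R_{B'}-R|$ now yields

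$$
1-d(P_{Z|U\in B},P_{Z|U\in B'})\ge(1-2\tau)(1-\alpha-2\tau)\ge1-\alpha-4\tau.\qquad∎
$$

*Remark 1:* Truncation followed by a variance estimate is the usual method for privacy amplification and resolvability; see [12], [13], [3, Lem. 2], and [6]. Expurgation is also a known route to per-message secrecy when the leakage vanishes [14], [15]. At fixed $\delta$, expurgation changes the average output distribution, and repairing this by the triangle inequality would replace $\delta$ by $2\delta$. The common measure $R$ avoids that loss.

### B. Achievability: Trading Reliability for Secrecy

The next construction is that of [3, Th. 10]. With pairwise distances, any fixed input can serve as the dummy transmission.

**Lemma 3.** *For every $\theta\in[0,1]$, an $(M,\epsilon_0,\delta_0)_{\rm ds}$ code yields an $(M,1-\theta(1-\epsilon_0),\theta\delta_0)_{\rm ds}$ code.*

*Proof:* Use the given encoder with probability $\theta$, and otherwise send a fixed input. Each message is decoded correctly with probability at least $\theta(1-\epsilon_0)$. Each difference $P_{Z|W=m}-P_{Z|W=m'}$ is multiplied by $\theta$. ∎

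### C. Converse Bound

For a kernel $Q$ from $\mathcal Z$ to $\mathcal Y$, define

$$
\imath_Q(x,y,z)=\log\frac{P_{Y|XZ}(y|x,z)}{Q(y|z)}\in(-\infty,\infty]
$$

on the *possible* triples, those with $P_{YZ|X}(y,z|x)>0$. The numerator depends only on the channel. We abbreviate $\imath_Q(X,Y,Z)$ to $\imath_Q$.

**Theorem 4.** *Fix $Q$ and $\gamma>0$, and put $p=\min_x\mathbb P[\imath_Q\le\log\gamma\mid X=x]$. Every $(M,\epsilon,\delta)_{\rm avg}$ code satisfies*

$$
p-\epsilon\le\delta+\gamma/M.\tag{3}
$$

*If the channel is semi-deterministic, then*

$$
(1-\epsilon)\,p\le\delta+\gamma/M.\tag{4}
$$

*Proof:* Let $A=\{g(Y)=W,\ \imath_Q\le\log\gamma\}$ and $T(m,z)=\min\{1,\gamma Q(g^{-1}(m)|z)\}$. Given $(W,X,Z)=(m,x,z)$, the output $Y$ has law $P_{Y|XZ}(\cdot|x,z)$. The conditional probability of $A$ is therefore at most $T(m,z)$. Since $\sum_mT(m,z)\le\gamma$, the secrecy constraint gives

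$$
\mathbb P[A]\le\mathbb E\,T(W,Z)\le\delta+\frac1M\sum_m\mathbb E\,T(m,Z)\le\delta+\frac\gamma M .
$$

For any channel, $\mathbb P[A]\ge p-\epsilon$. If $Y=f(X)$, conditioning on $(W,X)$ gives

$$
\mathbb P[A]=\mathbb E\big[\mathbf 1\{g(f(X))=W\}\,\mathbb P[\imath_Q\le\log\gamma\mid X]\big]\ge(1-\epsilon)p.\qquad∎
$$

*Remark 2:* Bound (3) is an information-spectrum relative of [16], [17], and [3, Th. 12]. In the semi-deterministic case, $\imath_Q\le\log\gamma$ says that $Y$ belongs to a list of at most $\gamma$ outputs computed from $Z$. A test of this kind appears in [3, Th. 15], where it depends on the code. Here the list is fixed in advance, so (4) can be evaluated one input at a time.

## IV. Bounds on the Second-Order Secrecy Rate

### A. Choice of the Auxiliary Channel

Put $C=\max_{P_X}I(X;Y|Z)$. For an input distribution $P$, write $P_{YZ}$ and $P_Z$ for the induced output distributions. Directly from the definitions,

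$$
\mathbb E_P[\imath_Q]=I(X;Y|Z)+D(P_{YZ}\|P_ZQ).\tag{5}
$$

We first record the usual saddle-point conditions. The optimal input need not have full support.

**Lemma 5.** *There is a kernel $Q^*$ such that $\mu(x):=\mathbb E[\imath_{Q^*}\mid X=x]\le C$ for all $x$. If $P^*$ attains $C$, then $\mu=C$ on the support of $P^*$, and $P^*_{YZ}=P^*_ZQ^*$.*

*Proof:* The minimax theorem [18] permits exchanging $\sup_P$ and $\inf_Q$ for a continuous real function that is concave in $P$ on a compact convex set and convex in $Q$ on a convex set. Apply it to $\mathbb E_P[\imath_Q]$, with $Q$ ranging over strictly positive kernels. By (5),

$$
\inf_Q\max_x\mathbb E[\imath_Q\mid X=x]=C .
$$

Any limit point $Q^*$ of a minimizing sequence satisfies $\mu\le C$. For a maximizer $P^*$, (5) gives $C\ge\sum_xP^*(x)\mu(x)=C+D(P^*_{YZ}\|P^*_ZQ^*)$. This proves the remaining claims. ∎

Write $\imath^*=\imath_{Q^*}$. Since $\mu$ is finite, $\imath^*$ is finite on the possible triples, and hence bounded. Define

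$$
v(P)=\sum_xP(x)\operatorname{Var}(\imath^*\mid X=x),\qquad V_c=v(P^*).
$$

By Lemma 5, $V_c$ is the conditional variance of $\log(P_{Y|XZ}/P^*_{Y|Z})$ given $X$, as in [3].

The product kernel $(Q^*)^n$ alone does not give the converse, because an input sequence can produce mean $nC$ with a variance different from $nV_c$. The next lemma corrects for this.

**Lemma 6.** *Assume that $P^*$ is the unique maximizer of $I(X;Y|Z)$ and that $V_c>0$. For each compact interval $J\subset(0,1)$ there is a constant $K'$ with the following property. For all large $n$ and all $a\in J$, some kernel $\bar Q$ from $\mathcal Z^n$ to $\mathcal Y^n$ satisfies*

$$
\mathbb P\big[\imath_{\bar Q}\le nC+\sqrt{nV_c}\,\Phi^{-1}(a)+K'\ \big|\ X^n=x^n\big]\ge a\qquad\text{for every }x^n .
$$

*Proof:* We first bound the change in variance by

$$
\Delta(P)=\Big(C-\sum_xP(x)\mu(x)\Big)+d(P_{YZ},P_ZQ^*).
$$

By Lemma 5, both terms are nonnegative and vanish at $P^*$. Conversely, if $\Delta(P)=0$, then $P$ attains $C$ by (5), so $P=P^*$.

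Let $\mathcal F$ be the set of distributions that vanish at some point of the support of $P^*$. This set is compact and excludes $P^*$. Hence $|v-V_c|\le c\,\Delta$ on $\mathcal F$ for some constant $c$.

Every $P\ne P^*$ equals $(1-\lambda)P^*+\lambda P'$ with $P'\in\mathcal F$, where $1-\lambda=\min_{x:P^*(x)>0}P(x)/P^*(x)$. The quantities $v(P)-V_c$, $C-\sum_xP(x)\mu(x)$, and $P_{YZ}-P_ZQ^*$ are affine in $P$ and vanish at $P^*$. Passing from $P'$ to $P$ therefore multiplies both sides of $|v-V_c|\le c\,\Delta$ by $\lambda$. With $\kappa=c/\sqrt{V_c}$, we obtain

$$
\big|\sqrt{v(P)}-\sqrt{V_c}\big|\le\kappa\,\Delta(P)\qquad\text{for every }P.\tag{6}
$$

We now construct $\bar Q$. Put $t=\Phi^{-1}(a)$ and $s=\kappa|t|/\sqrt n$, and take $n$ large enough that $s\le\frac12$ for all $a\in J$. For each set $E\subset\mathcal Y\times\mathcal Z$, define

$$
h_E(y,z)=\mathbf 1_E(y,z)-\sum_{y'}Q^*(y'|z)\mathbf 1_E(y',z),\qquad Q_E=Q^*\cdot(1+sh_E).
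$$

Each $Q_E$ is a kernel, because $|h_E|\le1$ and $h_E(\cdot,z)$ has mean zero under $Q^*(\cdot|z)$. Let $\bar Q$ be the average of the $2^{|\mathcal Y||\mathcal Z|}$ product kernels $Q_E^n$.

Condition on an input $x^n$ with empirical distribution $P$. Since $\mathbb E_P[h_E]=P_{YZ}(E)-(P_ZQ^*)(E)$, we can choose $E$ with $\mathbb E_P[h_E]=d(P_{YZ},P_ZQ^*)$. Then $\imath_{\bar Q}\le S+|\mathcal Y||\mathcal Z|\log2$, where

$$
S=\sum_{j=1}^n\Big(\imath^*(x_j,Y_j,Z_j)-\log\big(1+sh_E(Y_j,Z_j)\big)\Big).
$$

The summands are independent and uniformly bounded. For $|u|\le\frac12$ we have $\log(1+u)\ge u-u^2$ and $|\log(1+u)|\le2|u|$. The first inequality and $s\le1$ give

$$
\mathbb ES\le n\sum_xP(x)\mu(x)-ns\,d(P_{YZ},P_ZQ^*)+ns^2\le nC-ns\,\Delta(P)+ns^2 .
$$

The second inequality and the triangle inequality for standard deviations give $|\operatorname{sd}(S)-\sqrt{nv(P)}|\le2s\sqrt n$. By (6),

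$$
\big|\operatorname{sd}(S)-\sqrt{nV_c}\big|\le\kappa\sqrt n\,\Delta(P)+2s\sqrt n .
$$

Since $ns=\kappa|t|\sqrt n$, the terms containing $\Delta(P)$ cancel when we combine the two estimates:

$$
\mathbb ES+t\operatorname{sd}(S)\le nC+t\sqrt{nV_c}+(\kappa^2+2\kappa)t^2 .
$$

Lemma 1 completes the proof. ∎

*Remark 3:* Mixtures of product distributions were used in second-order converses by Hayashi [19]. The closest precedent for Lemma 6 is the channel coding converse of Tomamichel and Tan [20]. They mix a growing net of spacing of order $n^{-1/2}$ with the output distributions of all types, and then use quadratic decay and a case analysis. Perturbed reference distributions or states also appear in [21], [22]. Inequality (6) is an elementary instance of Hoffman's error bound [23].

### B. DM-WTC

The following theorem contains the bounds of [3, Th. 13]. The proof of (1) does not use it.

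**Theorem 7.** *Consider a DM-WTC and let $0<\epsilon,\delta<1$.*

1. *For every $P_{UX}$ with $U\to X\to(Y,Z)$, put $V_1=V(P_U,P_{Y|U})$ and $V_2=V(P_U,P_{Z|U})$. Then*
$$
nR^*_{\rm ds}\ge n\big(I(U;Y)-I(U;Z)\big)+\sqrt{nV_1}\,\Phi^{-1}(\epsilon)+\sqrt{nV_2}\,\Phi^{-1}(\delta)-O(\log n).
$$
2. *If $\epsilon+\delta<1$ and the assumptions of Lemma 6 hold, then*
$$
nR^*_{\rm avg}\le nC+\sqrt{nV_c}\,\Phi^{-1}(\epsilon+\delta)+\tfrac12\log n+O(1).
$$
3. *If $\epsilon+\delta>1$, then for every $P_X$,*
$$
nR^*_{\rm ds}\ge nI(X;Y)+\sqrt{nV(P_X,P_{Y|X})}\,\Phi^{-1}\!\Big(\frac{\epsilon+\delta-1}{\delta}\Big)-O(\log n).
$$

*Proof:* See the Appendix. ∎

## V. Semi-Deterministic Wiretap Channel

Let $Y=f(X)$. Then $I(X;Y|Z)=H(Y|Z)$, so $C$ equals the secrecy capacity $C_{\rm S}=\max_{P_X}H(Y|Z)$ found in [24].

**Theorem 8.** *Consider a semi-deterministic DM-WTC. Assume that*

1. *a unique input distribution $P^*$ maximizes $H(Y|Z)$;*
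2. *$V_{\rm S}:=V(P_Y^*,P^*_{Z|Y})>0$.*

*If $\epsilon\ge0$, $\delta>0$, and $\epsilon+\delta<1$, then for each $i\in\{{\rm ds},\max,{\rm avg}\}$,*

$$
-\tfrac52\log n-O(1)\ \le\ nR_i^*(n,\epsilon,\delta)-nC_{\rm S}-\sqrt{nV_{\rm S}}\,\Phi^{-1}\!\Big(\frac\delta{1-\epsilon}\Big)\ \le\ \tfrac12\log n+O(1).
$$

*In particular, (1) holds. If $\epsilon,\delta\in[0,1]$ and $\epsilon+\delta\ge1$, then all three rates are at least $\log|\mathcal Y|$.*

*Proof:* We begin by identifying the variances. Let $X\sim P^*$. By Lemma 5, $\imath^*=-\log P^*_{Y|Z}(Y|Z)$ almost surely, and its conditional mean given $X$ is the constant $C_{\rm S}$. Its conditional mean given $Y=f(X)$ is then the same constant. The law of total variance gives

$$
V_c=\operatorname{Var}(\imath^*)=\mathbb E[\operatorname{Var}(\imath^*\mid Y)]=V_{\rm S}.\tag{7}
$$

The last equality holds because $\imath^*$ and $-\log(P^*_{Z|Y}/P_Z^*)$ differ by a function of $Y$.

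Suppose that $\epsilon+\delta<1$. Put $a=\delta/(1-\epsilon)\in(0,1)$ and $\tau=n^{-1/2}$, and let $n$ be large. Note that $\sqrt n\,\Phi^{-1}(a+O(\tau))=\sqrt n\,\Phi^{-1}(a)+O(1)$.

*Achievability.* Let $X^n$ be i.i.d. with law $P^*$. Then $-\log P_{Y^n|Z^n}(Y^n|Z^n)$ is a sum of bounded independent terms, with mean $nC_{\rm S}$ and, by (7), variance $nV_{\rm S}$. Lemma 1 supplies $\gamma$ such that

$$
\log\gamma=nC_{\rm S}+\sqrt{nV_{\rm S}}\,\Phi^{-1}(a)+O(1),\qquad
\mathbb P\big[P_{Y^n|Z^n}(Y^n|Z^n)>1/\gamma\big]\le a-4\tau .
$$

Apply Lemma 2 to $(Y^n,Z^n)$. To send message $m$, draw $X^n$ from $(P^*)^n$ conditioned on $Y^n\in B_m$. The sets are disjoint, so the receiver makes no errors. The eavesdropper's distributions are pairwise within $a$. We thus have an $(M,0,a)_{\rm ds}$ code with

$$
\log M\ge\log\gamma-\tfrac52\log n-\log2 .
$$

Lemma 3 with $\theta=1-\epsilon$ turns it into an $(M,\epsilon,\delta)_{\rm ds}$ code.

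*Converse.* By (7), Lemma 6 applies. At level $a+\tau$, it supplies a kernel $\bar Q$ and a threshold $\gamma'$ with

$$
\log\gamma'=nC_{\rm S}+\sqrt{nV_{\rm S}}\,\Phi^{-1}(a)+O(1)
$$

for which $p\ge a+\tau$ in Theorem 4. Since $(1-\epsilon)a=\delta$, inequality (4) gives $(1-\epsilon)\tau\le\gamma'/M$. Every $(M,\epsilon,\delta)_{\rm avg}$ code therefore satisfies

$$
\log M\le\log\gamma'+\tfrac12\log n-\log(1-\epsilon).
$$

By (2), the two bounds hold for all three rates.

Finally, suppose that $\epsilon+\delta\ge1$. Choosing one input for each $y^n$ gives a $(|\mathcal Y|^n,0,1)_{\rm ds}$ code. Lemma 3 with $\theta=1-\epsilon$ gives error at most $\epsilon$ and leakage at most $1-\epsilon\le\delta$. ∎

*Remark 4:* The last bound is printed as $|\mathcal Y|$ in [3, Th. 17]. The argument there constructs $|\mathcal Y|^n$ codewords, so $\log|\mathcal Y|$ is intended.

*Remark 5:* The comparison $S_{\max}\le S_{\rm ds}\le2S_{\max}$ in [3, Th. 1] leaves a factor of two in the leakage. Theorem 8 shows that, for these channels, this factor does not affect the second-order rate.

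*Remark 6:* Lemma 2 is designed for a short proof, and its factor $\tau^5$ is wasteful at practical blocklengths. It does not replace the numerical bounds of [3]. We also do not reprove the Gaussian bounds of [3] or its $O(1/n)$ remainder for the binary symmetric case.

## VI. Conclusion

For finite semi-deterministic wiretap channels with a unique optimal input and positive dispersion, the second-order secrecy rate follows from one random binning and one test. Pairwise comparison of messages removes the need for exponential concentration. A fixed number of perturbed kernels makes the converse uniform over the inputs. The argument confines the coefficient of $\log n$ to $[-\frac52,\frac12]$ but does not determine it.

## Appendix: Proof of Theorem 7

Throughout, $\tau=n^{-1/2}$ and $n$ is large.

### A. Achievability

Treat $U$ as the channel input by prefixing $P_{X|U}$. Choose an $n$-type $P_n$ with the same support as $P_U$ and with $\|P_n-P_U\|_1=O(1/n)$. Let $\mathcal T$ be its type class. The standard estimate [25, Ch. 2] gives

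$$
P_U^n(\mathcal T)\ge(n+1)^{-|\mathcal U|}e^{-nD(P_n\|P_U)}\ge n^{-O(1)} .
$$

For $u\in\mathcal T$, define

$$
L_1(u,y)=\frac{P^n_{Y|U}(y|u)}{P_Y^n(y)},\qquad L_2(u,z)=\frac{P^n_{Z|U}(z|u)}{P_Z^n(z)} .
$$

Given $u$, the variable $\log L_1$ is a sum of bounded independent terms with mean $nI(U;Y)+O(1)$ and variance $nV_1+O(1)$. Its standard deviation is $\sqrt{nV_1}+O(1)$, also when $V_1=0$. The analogous statements hold for $L_2$. Lemma 1 gives thresholds

$$
\begin{aligned}
\log\gamma_1&=nI(U;Y)+\sqrt{nV_1}\,\Phi^{-1}(\epsilon)+O(1),\\
\log\gamma_2&=nI(U;Z)-\sqrt{nV_2}\,\Phi^{-1}(\delta)+O(1)
\end{aligned}
$$

such that $\mathbb P[L_1\le\gamma_1\mid u]\le\epsilon-\tau$ and $\mathbb P[L_2>\gamma_2\mid u]\le\delta-5\tau$ for every $u\in\mathcal T$.

We build a channel code $\mathcal C$ by Feinstein's greedy method [26]. Put $A_u=\{y:L_1(u,y)>\gamma_1\}$, so that $P_Y^n(A_u)\le1/\gamma_1$. Start with $D=\varnothing$. While some $u\in\mathcal T$ has $P^n_{Y|U}(D|u)\le\tau$, add $u$ to $\mathcal C$ with decoding set $A_u\setminus D$, and replace $D$ by $D\cup A_u$.

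Each codeword has error probability at most $\epsilon$. No word is chosen twice, since $P^n_{Y|U}(A_u|u)>\tau$. At termination, $P^n_{Y|U}(D|u)>\tau$ for all $u\in\mathcal T$. Hence

$$
|\mathcal C|\ge\gamma_1P_Y^n(D)\ge\gamma_1\tau P_U^n(\mathcal T)\ge\gamma_1n^{-O(1)}.\tag{8}
$$

Now send a uniformly chosen codeword, and let $\bar P$ be the resulting law of $Z^n$. The event $\bar P(Z^n)<\tau P_Z^n(Z^n)$ has probability at most $\tau$. So, except with probability at most $\delta-4\tau$, the posterior probability of the transmitted codeword satisfies

$$
\frac{P^n_{Z|U}(Z^n|u)}{|\mathcal C|\,\bar P(Z^n)}\le\frac{\gamma_2}{\tau|\mathcal C|}.
$$

Apply Lemma 2 with $\gamma=\tau|\mathcal C|/\gamma_2$, and encode $m$ by a uniform codeword from $B_m$. The receiver decodes the codeword and outputs the index of its set. This is an $(M,\epsilon,\delta)_{\rm ds}$ code with $M\ge\tau^6|\mathcal C|/(2\gamma_2)$. Together with (8), this proves Part 1.

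### B. Converse

Use Lemma 6 at level $\epsilon+\delta+\tau$, and let $\log\gamma$ be the threshold it supplies. Inequality (3) gives $M\le\gamma/\tau$, which proves Part 2.

### C. The Case $\epsilon+\delta>1$

Run the greedy construction with $U=X$ and error probability $\epsilon_0=(\epsilon+\delta-1)/\delta\in(0,1)$. It gives a $(|\mathcal C|,\epsilon_0,1)_{\rm ds}$ code. Lemma 3 with $\theta=\delta$ converts this into a $(|\mathcal C|,\epsilon,\delta)_{\rm ds}$ code. Part 3 follows from (8). ∎
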